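# Bounds on the recall time of Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

With enough hidden units, a Boltzmann machine can memorize any non-empty set of binary vectors. We ask how long it then takes to complete a partly presented vector. If a machine with $n$ observable units always does this within time $t$, and its $v$ vectors have pairwise distance at least $d$, we show that $\log v=O((n/d)\log(2nt))$. This holds for any number of hidden units, any connection strengths, and any fixed temperature, and it is tight. Thus only polynomially many well separated vectors can be recalled in polynomial time. In particular, some linear codes take exponential time on every Boltzmann machine, although small asymmetric networks complete them quickly. For $v$ random vectors, with $v$ superpolynomial and subexponential in $n$, the optimal recall time is $v^{1+o(1)}$, the time needed to search a list. Finally, we find a sharp threshold for random vectors. Recall can be fast if the presented fraction of the vector is guaranteed to be above one half, but not if the guarantee is below one half.

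## 1. Introduction

An auto-associative memory is shown some components of a stored vector and has to supply the others. In a Boltzmann machine [AHS85], the known components are clamped on the observable units and all other units follow a stochastic transition rule. The same connections must serve for every choice of the known components.

Moser and Kameda [MoK90] identify the contents of such a memory with its *auto-associative set*, the observable parts of its states of least energy. They choose this definition to avoid excessive calculation times, and they prove that $v-1$ hidden units suffice for any $v$ vectors. They also point out that their simulation of switching networks gives no bound on time. This leaves open which vector sets a machine can recall quickly.

Later work might suggest that hidden units remove every obstacle except computational hardness. Symmetric networks with hidden units can simulate asymmetric ones [Orp96]. Several energy-based memories hold exponentially many vectors [DHL17, ChF19, ABL26], and some provably correct errors when started near a stored vector. Slow dynamics has been shown for particular energy functions, such as those of parity-check codes [FLM02], but this does not exclude a better energy function for the same code. We know of no earlier lower bound on recall time that covers all energy functions and all numbers of hidden units.

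We prove such bounds here. They rest on a simple observation. In equilibrium, the distribution of the hidden units given the observable state does not depend on which units are clamped. Hence one distribution of observable states must provide escape routes for all inquiries at once. If there are many stored vectors, these routes together carry so much probability that they become a trap themselves.

Several of our tools are classical. Lemma 1 is the bottleneck argument for hitting times, as used in [Jer92]. Theorem 1 has the form of the trellis bound of Lafourcade and Vardy [LaV95], although no trellis is available in our setting. The machine of Theorem 2 resembles the copying model of Li and Stephens [LiS03], and we analyze it with left-to-right canonical paths [DiS91, KMP01].

The definitions follow below. Section 2 proves the general lower bound and separates symmetric from asymmetric networks. Section 3 gives matching constructions, determines the recall time of random vector sets, and locates the threshold at one half.

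### 1.1 Boltzmann machine

A system state is $s=(x,h)$, where $x\in\{0,1\}^n$ is the observable state and $h$ is the binary hidden state. The energy $E(s)$ is a real polynomial of degree at most two. At temperature $c>0$, the equilibrium probability of $s$ is proportional to $\exp(-E(s)/c)$. For $A\subseteq\{0,1\}^n$, we write $P(A)$ for the equilibrium probability that $x\in A$ when nothing is clamped. The auto-associative set $AS(BM)$ consists of the observable parts of the states of minimal energy.

An *update* of a unit draws its value from the equilibrium distribution, conditioned on all other units. Each unclamped unit is updated at the times of its own Poisson process of rate 1. Time is therefore parallel time, and additional hidden units cost nothing.

Distances are Hamming distances. A vector set *has distance $d$* if any two of its members differ in at least $d$ components. The smallest subcube containing $x$ and $y$ is $SC(x,y)$, and $\log$ has base 2.

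### 1.2 Recall time

Let $VS\subseteq\{0,1\}^n$ have $v\ge1$ elements. A *cue* is a subcube $Q$ that contains a vector of $VS$. It is presented by clamping the fixed components of $Q$. Let $t\ge1$.

- A machine *finds* $VS$ in time $t$ if, for every cue $Q$ and every initial state with $x\in Q$, the observable state visits $VS$ by time $t$ with probability at least $1/2$.
- A machine *recalls* $VS$ in time $t$ with error $\varepsilon$ if $AS(BM)=VS$ and, for every such cue and initial state, $x\in VS$ holds at time $t$ with probability at least $1-\varepsilon$. Unless stated otherwise, $\varepsilon=1/2$.

Since the initial state is arbitrary, the second condition also holds at all later times. Our lower bounds apply to the weaker notion of finding, and our constructions achieve recall. Throughout, we put

$$\tau=2(1+nt).$$

## 2. General lower bounds

### 2.1 Bottlenecks

A *path* is a sequence of observable states in which consecutive members differ in at most one component.

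**Lemma 1:** Suppose a machine finds $VS$ in time $t$. Let $Q$ be a cue and let $A,B\subseteq Q$. If every path in $Q$ from $A$ to $VS$ contains a point of $B$, then

$$P(A)\le\tau P(B).$$

**Proof:** Present $Q$ and start the machine in its equilibrium distribution conditioned on $x\in Q$. Every update preserves this distribution.

With probability at least $P(A)/(2P(Q))$, the machine starts in $A$ and visits $VS$ by time $t$. In that event, $x\in B$ holds either initially or just after an update of an observable unit.

Given the update times, each of these occasions has $x\in B$ with probability $P(B)/P(Q)$. The expected number of occasions is at most $1+nt$. Comparing the two estimates proves the claim. ♡

The factor $P(Q)$ has cancelled. Lemma 1 thus constrains a single distribution $P$ for all cues together, and the hidden units no longer appear.

**Remark:** The proof does not need the energy to be quadratic. It also applies when the units are updated in a fixed cyclic order and $t$ counts sweeps. This includes the alternating update of the two sides of a bipartite machine. All our lower bounds inherit these extensions.

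### 2.2 Bound on the size of the vector set

**Theorem 1 (lower bound):** If $VS$ has distance $d$ and some Boltzmann machine finds it in time $t$, then

$$v\le(n\tau)^{8n/d}.$$

**Proof:** For $d\le2$ the claim follows from $v\le2^n$. Let $d\ge3$ and $r=\lfloor(d-1)/2\rfloor$, so that $r\ge d/4$. Let $f(m)$ be the largest number of vectors of $VS$ in a subcube of dimension $m$. The function $f$ is non-decreasing, and $f(m)=1$ for $m<d$. We claim that

$$f(m)\le f(m-1)+n\tau^2f(m-r)\qquad(m\ge d).\tag{1}$$

Fix a cue $Q$ of dimension $m$. For $a\in VS\cap Q$, let $N_j(a)$ be the set of points of $Q$ at distance $j$ from $a$. The sets $N_r(a)$ are pairwise disjoint and contain no stored vector. A path in $Q$ from their union to $VS$ passes through some $N_1(a)$. By Lemma 1,

$$\sum_{a\in VS\cap Q}P(N_r(a))\le\tau\sum_{a\in VS\cap Q}P(N_1(a)).$$

Choose $a$ with $P(N_r(a))\le\tau P(N_1(a))$. Let $x_0$ be the most probable point of $N_1(a)$, and let $i$ be the component in which it differs from $a$. Then

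$$P(N_r(a))\le n\tau P(x_0).\tag{2}$$

At most $f(m-1)$ vectors $b\in VS\cap Q$ have $b_i=a_i$.

Now consider any $b\in VS\cap Q$ with $b_i\ne a_i$. The subcube $SC(x_0,b)\subseteq Q$ is a cue, and it does not contain $a$. A path in this cue from $x_0$ to $VS$ starts at distance 1 from $a$ and ends at distance at least $d$. It therefore meets $N_r(a)$. Since $SC(x_0,b)\subseteq SC(a,b)$, Lemma 1 and (2) give

$$P\bigl(N_r(a)\cap SC(a,b)\bigr)\ge\frac{P(x_0)}{\tau}\ge\frac{P(N_r(a))}{n\tau^2}.$$

By averaging, some $y\in N_r(a)$ belongs to $SC(a,b)$ for at least a fraction $1/(n\tau^2)$ of these vectors $b$. Every such $b$ agrees with $y$ in the $r$ components where $y$ differs from $a$. Hence there are at most $f(m-r)$ of them. This proves (1).

Apply (1) repeatedly to its first term. For $m\ge d$ we obtain

$$f(m)\le1+(m-d+1)\,n\tau^2f(m-r)\le(n\tau)^2f(m-r).$$

At most $n/r$ such steps lead from dimension $n$ to a dimension below $d$. Therefore $v=f(n)\le(n\tau)^{2n/r}\le(n\tau)^{8n/d}$. ♡

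**Remark:** The proof uses only two kinds of inquiries, each with the hidden units initially in equilibrium with the observable state. In the first, the machine starts at a stored vector with fewer than $d/2$ errors. In the second, it starts at a stored vector of which one clamped component has been changed. The theorem thus shows a conflict between correcting errors and responding to a changed cue.

**Corollary 1:** Fix $\delta>0$ and let $VS$ have distance at least $\delta n$. If $VS$ is found in polynomial time, then $v$ is polynomial in $n$. If $v\ge2^{\delta n}$, then every machine needs time $2^{\Omega(n)}$. ♡

### 2.3 Comparison with asymmetric networks

The obstacle in Corollary 1 is not computational. It disappears when the connections need not be symmetric.

**Corollary 2:** For cyclic updates, there are vector sets that no Boltzmann machine finds in fewer than $2^{\Omega(n)}$ sweeps, but that an asymmetric threshold network of polynomial size completes in five sweeps, for every cue and every initial state.

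**Proof:** By the Gilbert–Varshamov bound, for large $n$ there is a binary linear code of dimension at least $n/6$ and distance at least $n/4$. Corollary 1 applies to it.

An asymmetric network can evaluate a switching network in one sweep, if the gates are updated in topological order. At the end of the sweep, register units and unclamped observable units copy the outputs.

If $x\in VS$, the network writes $x$ again. Otherwise it follows a counter modulo three:

1. Write zeros.
2. Save $x$ and write ones.
3. Regard as clamped the components where $x$ agrees with the saved vector. Compute a matching codeword by Gaussian elimination, if there is one, and write it.

Within five sweeps, either $x\in VS$ or the three phases have been executed in this order. In the second case the clamped components have been identified correctly, so again $x\in VS$. ♡

## 3. Tight bounds

Our constructions use energies of the form $MU+E_0$, where $U$ is an integer-valued quadratic polynomial and $M$ is large. As $M\to\infty$, the update rule converges. A unit takes the value with smaller $U$, and it follows the rule for $E_0$ in case of a tie. We call this the *limit process*.

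The state space is finite, so probabilities of events in a bounded time interval converge as well. A strict probability bound for the limit process therefore holds for all sufficiently large $M$. We may assume $c=1$.

### 3.1 Locks

Finding and recalling differ by a factor of at most $O(n)$ in time.

**Lemma 2:** If a machine finds $VS$ in time $t$, then adding $v$ hidden units gives a machine that recalls $VS$ with error $\varepsilon$ in time $O(nt\log(2/\varepsilon))$. The same holds for any restricted family of cues.

**Proof:** Add a unit $y_a$, called a *lock*, for each $a\in VS$. Put

$$U=\sum_a y_a\bigl(2\,\mathrm{dist}(x,a)-1\bigr)+2\sum_{\{a,b\}}y_ay_b,$$

where the last sum is over pairs of distinct vectors. The new energy is $MU+E-\sum_a\theta_ay_a$, with $\theta_a=\min_hE(a,h)$.

We have $U\ge-1$, with equality exactly when a single lock $y_a$ is active and $x=a$. For each $a$, the least value of the remaining energy is then 0. For large $M$, the auto-associative set is therefore $VS$.

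In the limit process, $y_a$ is active after its update exactly when $x=a$ and no other lock is active. From then on, neither $x$ nor any lock changes, and we call the machine *locked*. By time $\ln(4v/\varepsilon)$, all locks have been updated except with probability $\varepsilon/4$. The machine is then locked, or all locks are inactive.

While all locks are inactive, the original machine runs undisturbed. It reaches some $a\in VS$ within time $t$ with probability at least $1/2$. With probability at least $(1-e^{-n-1})/(n+1)\ge1/(3n)$, the lock $y_a$ is then updated within one time unit and before any observable unit. Each period of length $t+1$ thus locks the machine with probability at least $1/(6n)$.

After $O(n\log(2/\varepsilon))$ periods, the total failure probability is below $\varepsilon$. Since $\ln v\le n$, the time bound follows. ♡

### 3.2 A machine for arbitrary vector sets

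**Theorem 2 (upper bound):** Every set of $v$ vectors is recalled with error $\varepsilon$ in time $O(n^6v\log(2/\varepsilon))$ by a machine with $(n+1)v$ hidden units and no connections among observable units.

**Proof:** By Lemma 2, it suffices to find $VS$ in time $O(n^5v)$ with $nv$ hidden units.

*The machine.* Take units $z_{a,i}$ for $a\in VS$ and $1\le i\le n$, and put $z_{a,n+1}=0$. An active unit $z_{a,i}$ means that component $i$ is copied from $a$. *Column $i$* consists of $x_i$ and the units $z_{a,i}$. Let $p=1/(2nv)$ and $q=1/(4n)$, and define

$$U=\sum_i\sum_{\{a,b\}}z_{a,i}z_{b,i}+\sum_{a,i}z_{a,i}(x_i\oplus a_i),$$

$$E_0=\ln\frac1p\,\sum_{a,i}z_{a,i}(1-z_{a,i+1})+\ln\frac1q\,\sum_i\Bigl(1-\sum_az_{a,i}\Bigr).$$

Call a state *legal* if $U=0$. In the limit process, a hidden unit that is active after its update is alone in its column and agrees with $x_i$. This remains true until its next update. So the state is legal once every hidden unit has been updated, and it stays legal. This happens by time $\ln(10nv)$ with probability at least $0.9$.

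*Weights of legal states.* Fix a cue $Q$. On legal states with $x\in Q$, the process is reversible with respect to $w=\exp(-E_0)$. This weight is a product of one factor per column. The factor is

- $q$ if the column has no active hidden unit,
- $1$ if it copies the same vector as the next column,
- $p$ otherwise.

Given the next column, the possible factors of a column sum to at most $1+vp+2q=1+1/n$. Summing from left to right shows that the total weight of all settings of any initial group of columns is at most $(1+1/n)^n\le e$.

*Routes.* Choose $a\in VS\cap Q$, and let $s^*$ be the state in which every column copies $a$. We route each legal state to $s^*$ by treating the columns $i=1,\dots,n$ in turn:

1. Switch off the active hidden unit of column $i$, if there is one.
2. Change $x_i$ to $a_i$, if necessary.
3. Switch on $z_{a,i}$.

A route has at most $3n$ moves, is legal, and respects $Q$. The *load* of a directed move is the total weight of the starting states whose routes use it.

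A move determines its column $i$, its step, and the columns to the right of $i$, which are still unchanged. Let $W$ be the product of the factors of those columns.

- In step 1, the move also determines the original factor $\varphi\le1$ of column $i$. Its load is at most $e\varphi W$, and both its endpoints have weight at least $pq\varphi W$.
- In steps 2 and 3, the load is at most $eW$, and both endpoints have weight at least $pqW$.

The flux of a move between $s$ and $s'$ is

$$F(s,s')=\frac{w(s)w(s')}{w(s)+w(s')}\ge\tfrac12\min\bigl(w(s),w(s')\bigr).$$

So every load is at most $2e/(pq)$ times the flux. For a function $g$ with $g(s^*)=0$, the Cauchy–Schwarz inequality along the routes gives

$$\sum_sw(s)g(s)^2\le K\sum_{\{s,s'\}}F(s,s')\bigl(g(s)-g(s')\bigr)^2,\qquad K=\frac{12en}{pq}=O(n^3v).\tag{3}$$

*Hitting time.* The sum on the right of (3) is the Dirichlet form of the process. Hence all eigenvalues of the generator of the process killed at $s^*$ are at most $-1/K$. Let $u_t(s)$ be the probability of not reaching $s^*$ from $s$ by time $t$. Then

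$$(pq)^nu_t(s)^2\le\sum_{s'}w(s')u_t(s')^2\le e^{1-2t/K}.$$

Since $\log(1/(pq))=O(n)$, we get $u_t(s)\le1/4$ for all $s$ at some $t=O(n^5v)$. The overall success probability is at least $0.9\cdot\frac34>\frac12$. ♡

Together, the two theorems determine the capacity of Boltzmann machines under a time limit.

**Corollary 3:** Let $n$ be large, $1\le d\le n/4$, and $t\ge n^{13}$. The largest size $v$ of a vector set with distance $d$ that some machine recalls in time $t$ satisfies

$$\log v=\Theta\Bigl(\min\Bigl(n,\ \frac nd\log t\Bigr)\Bigr).$$

**Proof:** The upper estimate follows from Theorem 1 and $v\le2^n$.

For the lower estimate, divide the components into $\lfloor n/(4d)\rfloor$ blocks of length at least $4d$. By the Gilbert–Varshamov bound, each block carries a set with distance $d$ and

$$v_0=\min\bigl(\lceil2^{3d/4}\rceil,\lfloor\sqrt t\rfloor\bigr)$$

vectors. Give each block its own machine from Theorem 2, with error $1/(2n)$. Together these machines recall the product set in time $O(n^6v_0\log n)\le t$. The product has distance $d$ and $v_0^{\lfloor n/(4d)\rfloor}$ elements. ♡

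### 3.3 Random vector sets

For a typical vector set, the linear dependence on $v$ in Theorem 2 is essentially optimal. Let $0<\delta\le1/5$, and from now on put $r=\lfloor(1-\delta)\log v\rfloor$. We call $VS$ *$\delta$-regular* if:

(a) all distances between its vectors lie between $(\frac12-\delta)n$ and $(\frac12+\delta)n$;

(b) each component takes each value in at least $v/3$ vectors;

(c) each subcube with $r$ fixed components contains at most $2v2^{-r}$ vectors.

A *random vector set* consists of $v$ independent uniform vectors. "Almost surely" means with probability tending to 1 as $n\to\infty$.

**Lemma 3:** For each $\delta$ there is an $\alpha>0$ such that a random vector set with $n\le v\le2^{\alpha n}$ is almost surely $\delta$-regular.

**Proof:** By the Hoeffding and Chernoff bounds, the three conditions fail with probabilities at most $v^2e^{-2\delta^2n}$, $2ne^{-v/18}$, and $(2n)^r\exp(-v^\delta/3)$. All three tend to zero if $\alpha$ is small. ♡

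Suppose a machine finds a $\delta$-regular set $VS$ in time $t$. Among all neighbors of stored vectors, let $x_0$ be the most probable. Say it differs from $a\in VS$ in component $i$. For a set $R$ of components with $i\notin R$, define

$$A(R,j)=\{x\mid x_i\ne a_i,\text{ and $x$ differs from $a$ in exactly $j$ components of }R\}.$$

**Lemma 4:** If every stored vector other than $a$ differs from $a$ in at least $r$ components of $R$, then

$$P(A(R,r))\ge\frac{2^r}{6\tau}\,P(A(R,0)).$$

**Proof:** Let $b\in VS$ with $b_i\ne a_i$. Form the cue $Q_b$ by clamping, to their values in $b$, component $i$ and those components of $R$ in which $a$ and $b$ agree. This cue contains $A(R,0)$ and excludes $a$. Every path in it from $A(R,0)$ to $VS$ therefore meets $A(R,r)$. By Lemma 1,

$$P(A(R,0))\le\tau P\bigl(A(R,r)\cap Q_b\bigr).$$

By (b), there are at least $v/3$ choices of $b$. For a point $x\in A(R,r)$, the condition $x\in Q_b$ prescribes $r$ components of $b$. By (c), it holds for at most $2v2^{-r}$ choices. Summing over $b$ proves the claim. ♡

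**Theorem 3:** For every $\eta>0$ there is an $\alpha>0$ such that a random vector set with $n\le v\le2^{\alpha n}$ almost surely has the following property. Every machine that finds it in time $t$ satisfies $\tau\ge v^{1-\eta}$.

**Proof:** Fix a small $\delta$ and a large integer $k$, both depending only on $\eta$. Put $D_j=(\delta/2)^jn/4$. Choose $\alpha$ so small that Lemma 3 applies and, for large $n$,

$$r\le D_k\qquad\text{and}\qquad ve^{-D_k/4}\le\frac1{2v}.$$

We construct sets $R_0\supseteq\dots\supseteq R_k$ such that every stored vector other than $a$ differs from $a$ in at least $D_j$ components of $R_j$. Let $R_0$ contain all components except $i$. It has the required property by (a), and $A(R_0,0)=\{x_0\}$.

Given $R_j$, form $R_{j+1}$ by keeping each element independently with probability $\delta$. By the Chernoff bound, the required property fails with probability at most $ve^{-D_{j+1}/4}\le1/(2v)$. Each point of $A(R_j,r)$ belongs to $A(R_{j+1},0)$ with probability $(1-\delta)^r\ge1/v$. By averaging and Lemma 4, some choice of $R_{j+1}$ has the required property and satisfies

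$$P(A(R_{j+1},0))\ge\tfrac12(1-\delta)^rP(A(R_j,r))\ge\frac{(2-2\delta)^r}{12\tau}\,P(A(R_j,0)).$$

The set $A(R_k,0)$ contains no stored vector. Apply Lemma 1 with nothing clamped and with $B$ the set of all neighbors of stored vectors. This gives

$$\Bigl(\frac{(2-2\delta)^r}{12\tau}\Bigr)^kP(x_0)\le P(A(R_k,0))\le\tau nv\,P(x_0).$$

Since $n\le v$, it follows that

$$\frac{\log\tau}{\log v}\ge\frac{k(1-\delta)\log(2-2\delta)-2}{k+1}-o(1).$$

The right side exceeds $1-\eta$ for suitable $\delta$ and $k$. ♡

**Corollary 4:** If $\log v/\log n\to\infty$ and $\log v=o(n)$, then the optimal recall time of a random vector set, over all Boltzmann machines, is almost surely $v^{1+o(1)}$.

**Proof:** Combine Theorems 2 and 3. ♡

### 3.4 Large cues

A user might promise always to present a large part of the vector. A *$\gamma$-cue* is a cue with at least $\gamma n$ clamped components.

**Theorem 4:** Let $0<\gamma<1$ and $\gamma\ne1/2$. There are $\alpha,\kappa>0$ such that a random vector set with $n\le v\le2^{\alpha n}$ almost surely satisfies the following when only $\gamma$-cues are presented.

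(i) If $\gamma<1/2$, every machine that finds the set in time $t$ has $n\tau^2\ge v^\kappa$.

(ii) If $\gamma>1/2$, a machine with $2^{O(n)}$ hidden units recalls the set in time $O(n^{10})$.

**Proof of (i):** Take $\delta\le\min(\frac15,\frac12-\gamma)$, assume $\delta$-regularity, and let $R$ contain all components except $i$. By (a), the cues used in Lemma 4 are then $\gamma$-cues. Hence the set $A=A(R,r)$ satisfies $P(A)\ge2^rP(x_0)/(6\tau)$.

Fix $\gamma<\gamma'<1/2$. Form a subcube $Q$ by clamping each component to its value in $a$, independently with probability $\gamma'$. Then $Q$ is a $\gamma$-cue whose only stored vector is $a$, except with probability at most

$$e^{-2(\gamma'-\gamma)^2n}+v(1-\gamma')^{n/4}.$$

For small $\alpha$, this is at most $1/(4v)$. Each point of $A$ belongs to $Q$ with probability $(1-\gamma')^{r+1}\ge1/(2v)$. So some such cue has $P(A\cap Q)\ge\frac14(1-\gamma')^rP(A)$.

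Every path in this cue from $A\cap Q$ to $VS$ passes through a neighbor of $a$. Lemma 1 gives $P(A\cap Q)\le\tau nP(x_0)$. Therefore

$$24n\tau^2\ge(2-2\gamma')^r.$$

Since $2-2\gamma'>1$, the claim follows. ♡

**Proof of (ii):** Take $\delta\le\min(\frac15,\frac14(2\gamma-1)^2)$ and assume $\delta$-regularity. Call a stored vector $b\ne y$ a *candidate* for $y$ if it agrees with $y$ in at least $\gamma n$ components.

Suppose $y$ has $\ell$ candidates. Write all vectors with entries $\pm1$, and apply the Cauchy–Schwarz inequality to $y$ and the sum of its candidates. By (a), this gives $\ell^2(2\gamma-1)^2\le\ell+2\delta\ell^2$. Hence $\ell\le L:=2/(2\gamma-1)^2$.

*Weights.* For each $y$ and each candidate $b$, fix a shortest path from $y$ to $b$, called the *trip* $(y,b)$. Put $H=2(n+1)L$ and define $\pi$ by

$$\pi(x)=1+\frac1H\sum_{\text{trips }(y,b)\text{ containing }x}\pi(y).\tag{4}$$

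The matrix of this system is non-negative and has column sums at most $1/2$. Its geometric series therefore gives a positive solution.

We build a graph whose vertices are labeled by subcubes. Both vertices and edges have weights.

- Each $y$ has a *resting vertex* with label $\{y\}$ and weight $\pi(y)$.
- Each step of a trip $(y,b)$ has a *moving vertex* of weight $\pi(y)/H$, labeled by the two endpoints of the step.
- Consecutive moving vertices of this trip are joined by an edge of weight $\pi(y)/H$.
- Each moving vertex of this trip is joined to the two resting vertices of its label by *side edges* of weight $\pi(y)/(Hn^3)$.

By (4), no edge is heavier than either of its ends.

*The machine.* Take one hidden unit for each vertex. If $k$ is the number of active hidden units, put

$$U=(k-1)(k-2)+\#\{\text{non-adjacent active pairs}\}+3\sum_{u\text{ active}}\mathrm{dist}(x,\text{label of }u).$$

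This is a quadratic polynomial. Call a state *legal* if $U=0$. In a legal state, a single vertex or the two ends of an edge are active, and $x$ lies in their labels. Choose the linear and quadratic coefficients of $E_0$ so that $\exp(-E_0)$ is the weight of that vertex or edge.

In the limit process, no hidden unit is switched on while $k\ge2$. While $k\ge3$, an active hidden unit is switched off when updated. So $k\le2$ once all hidden units have been updated, and then $U\le6n+2$. Every illegal state with $k\le2$ has a hidden unit whose update lowers $U$. For $k=0$ this is the resting vertex of $x$, and otherwise it is an active unit involved in a violation. There are $2^{O(n)}$ units, so a legal state is reached in time $O(n)$ with probability at least $1/2$.

*The legal process.* Every legal state has total exit rate at most 2. For resting states this follows from (4). A given move of rate $\rho$ is therefore the next move, and occurs within one time unit, with probability at least $\rho/3$.

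An edge passes to either of its ends at rate at least $1/2$. A moving vertex passes to the side edge at the current $x$ at rate $1/(1+n^3)$. Thus, from any legal state, a resting vertex is reached within three time units with probability $\Omega(n^{-3})$. These moves do not change $x$, so the cue cannot block them.

Let this resting vertex belong to $y$, and suppose $y\notin VS$. Any stored vector $b$ in the cue is a candidate for $y$, and the whole trip $(y,b)$ lies in the cue. The side edge from $y$ to the first moving vertex of this trip is entered at rate $1/(1+Hn^3)$. So the machine begins the trip within two time units with probability $\Omega(n^{-4})$.

The legal states of the trip form a line of at most $3n$ states of equal weight. On this line the machine performs a symmetric random walk with rate $1/2$ in each available direction. Without side exits, the expected time to reach $b$ is at most $9n^2$. Side exits occur at rate at most $n^{-3}$. Hence $b$ is reached within time $36n^2$ with probability at least $3/4-36/n$.

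From every initial state, the machine therefore visits $VS$ within time $O(n^2)$ with probability $\Omega(n^{-7})$. By repetition, it does so within time $O(n^9)$ with probability above $1/2$. Lemma 2 completes the proof. ♡

## 4. Conclusion and open questions

Hidden units let a Boltzmann machine memorize any non-empty vector set, but no number of them makes recall fast in general. At linear distance, the number of vectors that can be recalled is polynomial in $n$ and the available time. For random vectors in the range of Corollary 4, the best machine is essentially no faster than a search through the list, even though its units work in parallel, and $(n+1)v$ hidden units already attain this time. Asymmetric networks escape these bounds. For random vectors, so do symmetric machines whose cues cover a fixed fraction above one half.

The lower bounds assume a fixed temperature, exact completion, and success from every initial state. They do not cover a machine that is reheated or reset for each inquiry, or one that receives the set of clamped positions as an additional input. This suggests the following questions:

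- How does the capacity grow if a given number of components of the response may be wrong?
- How much energy must be supplied by reheating to recall exponentially many well separated vectors in polynomial time?
- Can the machine of Theorem 4(ii) be replaced, for every $v$ in its range, by one whose number of hidden units is polynomial in $n$ and $v$?
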